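# A Coding Theorem for Mismatched Multiterminal Source Coding with Any Number of Encoders and No Pairwise Common Part

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a network in which $L$ sensors compress memoryless observations, each with a code that is asymptotically optimal for its own distortion measure, and a central unit estimates a source from the indices. The mismatched distortion-rate function (mDRF) predicts the central distortion by replacing the codes with independent test channels. We ask when this prediction holds for arbitrary codes.

Suppose that the alphabets are finite, that each local distortion lies strictly between its extreme values, and that no two observations have a Gács–Körner common part. We prove that the limiting joint laws of observations and reconstructions are exactly those of time-shared independent optimal test channels, and that a fixed symbol-by-symbol decoder is asymptotically optimal. This holds for every $L$, for cooperating encoders, and under exact constraints such as $Y_3=Y_1\oplus Y_2$. If the optimal test channels are unique, the central distortion converges to the mDRF. If they also have full rank, the pairwise condition is necessary for this convergence to hold for all codes and all estimation tasks.

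We prove a quadratic Gaussian counterpart in which no two observations are proportional. We also deduce that the centered error bits of optimal Hamming quantizers of uniform bits have vanishing Gowers norms of every fixed order, on average over coordinates.

## I. Introduction

The distortion-rate function (DRF) gives the performance of an optimal lossy code, but it does not say how several such codes interact when they are applied to dependent data. This interaction is the subject of *mismatched multiterminal source coding* [1], [2]. Each remote encoder runs a code that is optimal for its own observation and distortion measure, and only the central unit knows the joint statistics.

Song, Rini, Kipnis and Goldsmith [1] allocate rates in such a network by minimizing a single-letter expression, the mismatched DRF (mDRF). It is the estimation error obtained when every code is replaced by its optimal test channel and these channels act independently. In [1] the expression is stated, with reference to [2], for all locally optimal encoders and with no condition on the joint law. Such generality is what the model needs, since the central unit does not choose the codes. Some condition is required, however. Two sensors with the same observation and the same code send the same index, while the mDRF credits them with independent quantization errors.

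With three or more sensors there is a second concern. If $Y_1,Y_2$ are independent uniform bits and $Y_3=Y_1\oplus Y_2$, the observations are pairwise independent, yet their parities satisfy an exact relation at every blocklength. Structured codes use such relations to outperform independent random codes [5]. One might therefore expect three copies of a linear quantizer to make dependent errors, or to reveal jointly more than the mDRF allows.

We show that this does not happen. For finite alphabets and interior rates, our results are as follows.

* If no two observations have a common part, the posterior given all the indices is nearly memoryless, with a bound that is uniform in the blocklength (Th. 1).
* Under the same condition, the only freedom left to locally optimal encoders is time sharing among optimal test channels. The best and worst central distortions are the values of two linear programs, and both equal the mDRF when the test channels are unique (Th. 2).
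* For unique test channels of full rank, the pairwise condition is also necessary (Th. 3).

The main step is an induction on the number of encoders. We reveal the observations up to rare binary ambiguities, each of which leaves at least one sensor unaffected. To first order, the resulting inequality for a set of encoders involves only its proper subsets.

Sec. II formulates the problem and Sec. III reviews earlier work. Sec. IV contains the results for finite alphabets. Secs. V and VI treat Gaussian and binary observations, and Sec. VII concludes. The longer proofs are in the Appendix.

## II. Problem Formulation

The pairs $(X_i,\mathbf Y_i)$, $i=1,\dots,n$, are iid copies of $(X,\mathbf Y)$, where $X$ is the source and $\mathbf Y=(Y_1,\dots,Y_L)$ collects the observations. The law of $\mathbf Y$ is $P$ and its support is $\mathcal Y$. The alphabet of $Y_l$ is taken to be its support.

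Encoder $l$ produces a finite-valued index $W_l$, which determines a local reconstruction $U_l^n$. The encoders are *separate* if each $W_l$ is a function of $Y_l^n$. Unless stated otherwise, $\mathbf W=(W_1,\dots,W_L)$ may have any joint law with $(X^n,\mathbf Y^n)$, so cooperation and shared randomness are allowed. We write $\nu_n$ for the law of $(\mathbf Y_T,\mathbf U_T)$, where $T$ is an independent uniform time index.

Let $d_l$ be the local distortion measure and let $D_l=D_l(R_l)$ be the DRF of $Y_l$ at rate $R_l$.

**Definition 1.** A sequence of encoders is *locally optimal* at rates $R_1,\dots,R_L$ if, for every $l$,
$$\limsup_n \tfrac1nH(W_l)\le R_l,\qquad \limsup_n \mathbb E_{\nu_n}d_l(Y_l,U_l)\le D_l .$$

The central unit knows the codes and may use any block decoder. For a central distortion measure $d$, it attains
$$D^{(n)}=\min_{\hat x^n(\cdot)}\frac1n\sum_{i=1}^n\mathbb E\,d\big(X_i,\hat x_i(\mathbf W)\big).$$

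**Definition 2** ([4]). $Y_j$ and $Y_l$ have a *common part* if some nonconstant random variable is almost surely a function of $Y_j$ and also a function of $Y_l$.

We consider two models.

• **Discrete observations.** All alphabets are finite and all distortion measures take values in $[0,\infty)$. The rates are *interior*, meaning that
$$\mathbb E\min_u d_l(Y_l,u)<D_l<\min_u\mathbb E\, d_l(Y_l,u).$$
By convexity there is a slope $\lambda_l\in(0,\infty)$ such that
$$F_l\triangleq\min_{P_{U|Y_l}}\big\{I(Y_l;U)+\lambda_l\mathbb E\,d_l(Y_l,U)\big\}=R_l+\lambda_lD_l. \tag{1}$$
A test channel is *optimal* if it attains this minimum. Sensor $l$ is *regular* if its optimal test channel is unique. When all sensors are regular, the mDRF is
$$D_{\rm m}=\min_{\hat x(\cdot)}\mathbb E\,d(X,\hat x(\mathbf U))\quad\text{under}\quad P_{X\mathbf Y}\prod_lP_{U_l|Y_l}. \tag{2}$$

• **Gaussian observations.** The pair $(X,\mathbf Y)$ is centered and jointly Gaussian, possibly with a singular covariance matrix. All distortion measures are quadratic, and $0<R_l<\infty$.

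**Notations.** Logarithms are natural. Relative entropy is written $\mathrm{KL}$, and a relative entropy between conditional laws is averaged over the true law of the conditioning variables. For a set $S$ of sensors, $W_S=(W_l)_{l\in S}$. The subscript $-l$ denotes all sensors except $l$. Finally, $x\star y=x(1-y)+(1-x)y$.

## III. Related Results

For a single encoder, the empirical law of a good code approaches an optimal test channel [7], and its posterior approaches the memoryless backward channel [8], [9]. These facts are the base of our induction. Estimation from one compressed block is analyzed in [3] under absolute-continuity and output-distribution conditions, which deterministic codes need not meet.

• **Random codes.** The Markov lemma [10], [11] shows that independently drawn codebooks act as independent test channels. Shirani and Pradhan [12] show that two binary encoders drawn from a single-letter random ensemble lose correlation even when they are identical. These results concern ensembles, whereas we need a statement about every good code.

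• **Converses with an auxiliary observation.** Conditioning on an artificial noisy observation is a device of Ozarow [13]. The bound of [14] and the Gaussian CEO converses [15] condition on a variable that makes the observations independent. For the Gaussian model of [1] with separate encoders, the lower bound on $D^{(n)}$ in Th. 4 already follows from [15]. When $Y_3=Y_1\oplus Y_2$, however, any variable that makes the observations independent reveals them completely.

• **Common parts.** A shared first coding layer is used for multiple descriptions in [16], [17] and for distributed coding in [18], [19]. The codes in Th. 3 use this idea.

• **Correlation bounds.** The results of [20]–[22] show that functions of high degree cannot be jointly correlated, provided the joint law has no Abelian embedding. That proviso is necessary for general functions [22], and it excludes $Y_3=Y_1\oplus Y_2$. Our hypothesis is the weaker one called pairwise connectivity in [22].

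We also borrow the tensorization of strong data processing inequalities (see [23]), the copying of random variables [24], and the entropy decrement argument of [25]. We know of no earlier publication that establishes the mDRF for arbitrary locally optimal encoders under a pairwise condition.

## IV. Discrete Observations with Arbitrary Distortion Measures

Let $q_l^*$ be the output law of an optimal test channel, and put
$$t_l(y)=\Big(\sum_uq_l^*(u)e^{-\lambda_ld_l(y,u)}\Big)^{-1},\qquad c_l(u)=\mathbb E\big[t_l(Y_l)e^{-\lambda_ld_l(Y_l,u)}\big].$$
The classical optimality conditions [6, Th. 9.4.1] state that $F_l=\mathbb E\log t_l(Y_l)$ and $c_l\le1$. Define
$$\kappa_l(y,u)=t_l(y)e^{-\lambda_ld_l(y,u)}/c_l(u).$$
Then $\kappa_l>0$ and $\mathbb E\kappa_l(Y_l,u)=1$ for every $u$. Any test channel satisfies
$$I(Y_l;U)+\lambda_l\mathbb E d_l-F_l=\mathrm{KL}\big(P_{Y_l|U}\,\|\,P_{Y_l}\kappa_l(\cdot,U)\big)-\mathbb E\log c_l(U).$$
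Hence the optimal test channels are exactly the channels $q(u)\kappa_l(y,u)$ with $q$ in the polytope of probability vectors
$$\mathcal Q_l=\Big\{q\ge0:\ q(u)=0\text{ if }c_l(u)<1,\ \ \sum_uq(u)\kappa_l(y,u)=1\text{ for all }y\Big\}.$$

For a set $S$ of sensors, let
$$\pi_S(y|u)=\frac{P(y)\prod_{l\in S}\kappa_l(y_l,u_l)}{G_S(u)},\qquad y\in\mathcal Y,$$
where $G_S$ is the normalizing constant. We omit $S$ when it contains all sensors. This is the posterior that independent optimal test channels produce. Put
$$\beta(u)=\min_{\hat x}\sum_y\pi(y|u)\,\mathbb E[d(X,\hat x)\mid\mathbf Y=y],$$
and let $\hat x^*(u)$ be a minimizer.

The *redundancy* of encoder $l$ is
$$\rho_l=\tfrac1nH(W_l)+\lambda_l\mathbb E_{\nu_n}d_l(Y_l,U_l)-F_l .$$
It is nonnegative by the rate-distortion converse. For locally optimal encoders, therefore, $\rho_l\to0$ and $\mathbb E_{\nu_n}d_l\to D_l$.

**Theorem 1.** *In the discrete model with interior rates, suppose that no two observations have a common part. There is a constant $C$, depending only on $P$ and the pairs $(d_l,\lambda_l)$, such that for every $n$ and all encoders with $\rho=\max_l\rho_l\le1$,*
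$$\frac1n\mathrm{KL}\Big(P_{X^n\mathbf Y^n|\mathbf W}\,\Big\|\,\prod_{i=1}^nP_{X|\mathbf Y}\,\pi(\cdot|\mathbf U_i)\Big)\le C\rho^{2^{1-L}}. \tag{3}$$
*Both $D^{(n)}$ and the distortion of the decoder $\hat X_i=\hat x^*(\mathbf U_i)$ lie within $C\|d\|_\infty\rho^{2^{-L}}$ of $\mathbb E_{\nu_n}\beta(\mathbf U)$.*

*Proof:* See App. A. ∎

Thus the central unit needs only the local reconstructions, and knowledge of the codebooks gives no further asymptotic gain. It remains to find the possible limits of $\nu_n$.

Let $\mathcal M$ be the set of laws
$$\nu(y,u)=P(y)\sum_sw_s\prod_{l=1}^Lq_{l,s}(u_l)\kappa_l(y_l,u_l),\qquad q_{l,s}\in\mathcal Q_l, \tag{4}$$
where $(w_s)$ is a finite probability vector and $\mathbb E_\nu d_l=D_l$ for all $l$. These are the time-shared independent optimal test channels. Expanding each $q_{l,s}$ in the vertices of $\mathcal Q_l$ shows that $\mathcal M$ is a polytope.

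**Theorem 2.** *In the discrete model with interior rates, suppose that no two observations have a common part.*

*(a) For locally optimal encoders, every limit point $\nu$ of $\nu_n$ belongs to $\mathcal M$. Along the corresponding subsequence,*
$$D^{(n)}\to\mathbb E_\nu\beta(\mathbf U),\qquad \tfrac1nH(W_S)\to I_\nu(\mathbf Y;U_S)\ \text{ for every }S.$$

*(b) Every $\nu\in\mathcal M$ is the limit of $\nu_n$ for some separate locally optimal encoders. The limiting central distortions therefore form exactly the interval*
$$\Big[\min_{\nu\in\mathcal M}\mathbb E_\nu\beta,\ \max_{\nu\in\mathcal M}\mathbb E_\nu\beta\Big].$$

*(c) If all sensors are regular, then for every locally optimal sequence $\nu_n\to P\prod_lP_{U_l|Y_l}$ and $D^{(n)}\to D_{\rm m}$.*

*Proof:* See App. B. ∎

In the regular case, part (a) gives $\frac1nH(W_S|W_{S^c})\to I(Y_S;U_S|U_{S^c})$. Any separate locally optimal quantizers, followed by Slepian–Wolf coding over many blocks, thus attain exactly the Berger–Tung rates of their test channels.

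Without regularity the interval in (b) can have positive length. Let $Y_1,Y_2$ be independent uniform bits, and let $X=Y_1\oplus Y_2$ be estimated under Hamming distortion. Locally, charge $1$ for an erasure and $3$ for an error. The local DRF then has a straight segment that mixes total erasure with a binary symmetric channel of some crossover probability $t<1/2$. At its midpoint, aligning the unerased positions of the two sensors gives central distortion $\frac14+\frac12(t\star t)$, while making them disjoint gives $\frac12$.

We now turn to necessity. A test channel has *full rank* if its rows $P_{U_l|Y_l=y}$ are linearly independent.

**Theorem 3.** *In the discrete model with interior rates, let all sensors be regular. Suppose that $Y_j$ and $Y_l$, $j\ne l$, have a common part and that their two test channels have full rank. Then, for $X=\mathbf Y$, there are a central distortion measure with a finite reconstruction alphabet and separate locally optimal encoders such that $\liminf_nD^{(n)}>D_{\rm m}$.*

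*Proof:* See App. C. ∎

Together, Ths. 2 and 3 give a dichotomy. **For regular sensors with full-rank test channels, the mDRF is the limiting distortion for all locally optimal encoders and all $(X,d)$ if and only if no two observations have a common part.**

Regularity and full rank hold for every nonconstant observation under Hamming distortion with small enough $D_l>0$, and for binary observations under Hamming distortion at every interior rate. In these cases the backward channel is an invertible symmetric channel and the output law is positive.

## V. Gaussian Observations with Quadratic Distortion

After scaling the observations, write $Y_l=a_l^\top V$ and $X=a_0^\top V$, where $V$ is a standard Gaussian vector, $\|a_l\|=1$ for $l\ge1$, and $a_0\neq0$. Then $D_l=e^{-2R_l}$. Put $s_l=D_l^{-1}-1$ and $J=I+\sum_{l\ge1}s_la_la_l^\top$.

**Theorem 4.** *In the Gaussian model, suppose that no two of $a_1,\dots,a_L$ are proportional. For every locally optimal sequence, $\nu_n$ converges weakly to the law under which*
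$$U_l=(1-D_l)Y_l+\sqrt{D_l(1-D_l)}\,N_l, \tag{5}$$
*where the $N_l$ are iid standard Gaussian and independent of $V$. Moreover $D^{(n)}\to a_0^\top J^{-1}a_0$, and a linear symbol-by-symbol decoder attains this limit.*

*Proof:* See App. D. ∎

The theorem allows exact linear relations among three or more observations. In the model of [1], sensor $l$ observes $\sqrt{\gamma_l}X$ in independent unit-variance noise and $X\sim\mathcal N(0,1)$. The limit is then
$$\Big(1+\sum_l\gamma_l\frac{1-e^{-2R_l}}{1+\gamma_le^{-2R_l}}\Big)^{-1}.$$
The function minimized there is thus the true limiting distortion, whichever optimal codes the sensors use.

## VI. Binary Observations under Hamming Distortion

In the binary model of [1], $X$ is a uniform bit and $Y_l$ is its output through an independent binary symmetric channel with crossover probability $p_l$. All distortion measures are Hamming. Here the endpoint rates can be included.

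**Corollary 5.** *Let $0<p_l<1/2$ and $0\le R_l\le\log2$. For all separate locally optimal encoders,*
$$D^{(n)}\to\Pr(\Lambda>0)+\tfrac12\Pr(\Lambda=0),\qquad \Lambda=\sum_l(2B_l-1)\log\frac{1-p_l\star D_l}{p_l\star D_l},$$
*where the $B_l\sim\mathrm{Bern}(p_l\star D_l)$ are independent.*

*Proof:* The limit is the error probability of the likelihood ratio test in (2). Since $P$ has full support, Th. 2(c) proves the claim at interior rates.

In general, let $S$ be the sensors with interior rates and $A$ those with rate $\log 2$. Apply Ths. 1 and 2 to $S$, with $(X,Y_A)$ as the source. By the chain rule, the posterior of $X^n$ given $(W_S,Y_A^n)$ is within relative entropy $o(n)$ of its memoryless counterpart. Conditioning also on $W_{S^c}$ adds at most $H(W_{S^c}|Y_A^n)=o(n)$. Pinsker's inequality gives the lower bound. The symbol-by-symbol test attains it because $\Pr(U_{A,T}\ne Y_{A,T})\to0$. ∎

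Because Th. 2 tolerates exact linear constraints, it also restricts the structure of a single quantizer. For $f:\mathbb F_2^n\to\mathbb R$, the Gowers norm of order $k$ is given by
$$\|f\|_{U^k}^{2^k}=\mathbb E\prod_{\sigma\in\{0,1\}^k}f(A_0+\sigma_1A_1+\dots+\sigma_kA_k),$$
where $A_0,\dots,A_k$ are independent and uniform on $\mathbb F_2^n$.

**Corollary 6.** *Let $f_n:\mathbb F_2^n\to\mathbb F_2^n$ be the reconstruction maps of an asymptotically optimal code for uniform bits at Hamming distortion $D\in(0,1/2)$. Put $e_{n,i}(y)=\mathbf 1\{f_n(y)_i\ne y_i\}-D$. For every fixed $k\ge1$,*
$$\frac1n\sum_{i=1}^n\|e_{n,i}\|_{U^k}^{2^k}\to0 .$$

*Proof:* Use $2^k$ sensors that observe the vectors $A_0+\sum_j\sigma_jA_j$ and all apply $f_n$. Their observations are memoryless, uniform and pairwise independent. The displayed average equals $\mathbb E_{\nu_n}\prod_\sigma(\mathbf 1\{U_\sigma\ne Y_\sigma\}-D)$. By Th. 2(c), the indicators become independent $\mathrm{Bern}(D)$ variables. ∎

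The $U^k$ norm bounds the correlation with $(-1)^p$ for every polynomial $p$ of degree less than $k$ [26]. All but a vanishing fraction of the centered error bits are therefore asymptotically uncorrelated with every polynomial of bounded degree, even when the codebook is linear.

## VII. Conclusions

For finite alphabets, interior rates and observations with no pairwise common part, we have determined all limiting distortions of locally optimal encoders. For regular sensors they reduce to the mDRF, and for full-rank test channels the pairwise condition cannot be weakened. Dependence among three or more observations, including exact algebraic dependence, creates no further exception.

Three questions remain open. We do not know the best exponent in (3). We do not treat general distortion measures at minimum distortion, where $\kappa_l$ may vanish. We also do not know the exact criterion when a common part is present but the test channels are rank deficient.

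## Appendix

### A. Proof of Theorem 1

App. B needs a version in which the observations are only nearly memoryless. We therefore let $\mathbf Y^n$ have an arbitrary law $\mu$ on $\mathcal Y^n$, and define
$$\delta_0=\tfrac1n\mathrm{KL}(\mu\|P^n),\qquad \delta_l=\tfrac1nH(W_l)-\mathbb E_{\nu_n}\log\kappa_l,$$
$$\Delta_S=\tfrac1n\mathrm{KL}\Big(P_{\mathbf Y^n|W_S}\Big\|\prod_i\pi_S(\cdot|\mathbf U_i)\Big).$$
Expanding the logarithm gives
$$\Delta_S=\delta_0+\tfrac1nI(\mathbf Y^n;W_S)-\mathbb E_{\nu_n}\log\frac{\pi_S(\mathbf Y|\mathbf U)}{P(\mathbf Y)}. \tag{6}$$
Since $G_{\{l\}}=1$, for a single sensor this becomes
$$\Delta_{\{l\}}+\tfrac1nH(W_l|\mathbf Y^n)=\delta_0+\delta_l. \tag{7}$$

**Lemma 7.** *Suppose that no two observations have a common part under $P$. If $\delta_0,\delta_1,\dots,\delta_L\le\delta\le1$, then $\Delta_S\le C\delta^{2^{1-|S|}}$ for every nonempty $S$. The constant depends only on $P$ and the $\kappa_l$.*

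*Proof:* It suffices to treat $\delta>0$. The case $|S|=1$ follows from (7). Fix $S$ with $|S|\ge2$ and $\varepsilon\in(0,1/2]$. All constants below depend only on $P$ and the $\kappa_l$.

*Step 1: the auxiliary channel.* Call distinct points $a,b\in\mathcal Y$ adjacent if $a_l=b_l$ for some $l\in S$. The connected component of $\mathbf Y$ in this graph is a function of $Y_l$ for each $l\in S$. Since $|S|\ge 2$, the hypothesis implies that the graph is connected.

Let $\theta=\min_yP(y)/|\mathcal Y|$. Put $\omega(a,b)=\theta$ for adjacent points, $\omega(a,a)=P(a)-\theta\deg(a)$, and $\omega=0$ otherwise. This is a probability law with both marginals equal to $P$.

Draw $Z=(a,b)$ from $\omega$, and set $\mathbf Y=a$ with probability $1-\varepsilon$ and $\mathbf Y=b$ otherwise. Then $\mathbf Y\sim P$. Let $N$ be the resulting channel from $\mathbf Y$ to $Z$. Generate $Z^n$ by passing the actual $\mathbf Y^n$ through $N^n$, conditionally independently of $\mathbf W$.

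For $A\subseteq S$ and $z=(a,b)$, put
$$G_A(u,z)=(1-\varepsilon)\prod_{l\in A}\kappa_l(a_l,u_l)+\varepsilon\prod_{l\in A}\kappa_l(b_l,u_l).$$
Conditioning $\pi_A(\cdot|u)$ on the output $z$ of $N$ gives
$$\pi_A(y|u,z)=P_{\mathbf Y|Z}(y|z)\prod_{l\in A}\kappa_l(y_l,u_l)\big/G_A(u,z).$$
Let $\Delta_A^Z=\frac1n\mathrm{KL}\big(P_{\mathbf Y^n|W_A,Z^n}\|\prod_i\pi_A(\cdot|\mathbf U_i,Z_i)\big)$. By the chain rule, $0\le\Delta_A^Z\le\Delta_A$.

*Step 2: a fraction of order $\varepsilon$ of the divergence survives.* We claim that
$$\Delta_S^Z\ge c\,\varepsilon\,\Delta_S \tag{8}$$
for some $c>0$. Fix $p=\pi_S(\cdot|u)$ and any law $m$ on $\mathcal Y$, and put $f=m/p$. Let $p_0>0$ be the least value of $\pi_S$. Write $\mathrm{Ent}(f)=\mathbb Ef\log f-\mathbb Ef\log\mathbb Ef$. Then
$$\mathrm{KL}(m\|p)-\mathrm{KL}(mN\|pN)=\sum_z(pN)(z)\,\mathrm{Ent}_{p(\cdot|z)}(f).$$

We have $\mathrm{Ent}(f)\ge\mathrm{Var}(\sqrt f)$. Indeed, after normalizing to $\mathbb Ef=1$, Jensen's inequality gives $\mathbb Ef\log f\ge-2\log\mathbb E\sqrt f\ge1-(\mathbb E\sqrt f)^2$.

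For adjacent $a,b$ and $z=(a,b)$, both masses $p(a)N(z|a)$ and $p(b)N(z|b)$ are at least $p_0\theta\varepsilon$. The term indexed by $z$ is therefore at least $\frac12p_0\theta\varepsilon\big(\sqrt{f(a)}-\sqrt{f(b)}\big)^2$. Summing along a simple path from a minimizer of $f$ to a maximizer, and using Cauchy–Schwarz, bounds the sum below by
$$\frac{p_0\theta\varepsilon}{2|\mathcal Y|}\big(\max\sqrt f-\min\sqrt f\big)^2 .$$
Since $f\le1/p_0$, we also have
$$\mathrm{KL}(m\|p)\le\mathrm{Var}_p(f)\le\frac4{p_0}\big(\max\sqrt f-\min\sqrt f\big)^2 .$$
Hence $\mathrm{KL}(mN\|pN)\le(1-c\varepsilon)\mathrm{KL}(m\|p)$.

This inequality tensorizes. For any law $m$ on $\mathcal Y^n$ and references $p_1,\dots,p_n$ of the above form, convexity gives
$$\sum_i\mathrm{KL}(m_{Z_i|Z^{i-1}}\|p_iN)\le\sum_i\mathrm{KL}(m_{Z_i|\mathbf Y^{i-1}}\|p_iN)\le(1-c\varepsilon)\,\mathrm{KL}\Big(m\Big\|\prod_ip_i\Big).$$
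The left side is the divergence between the output laws. Apply this to the posterior given each value of $W_S$, and use the chain rule to obtain (8).

*Step 3: subadditivity.* As in (6),
$$\Delta_A^Z=\delta_0^Z+\tfrac1nI(\mathbf Y^n;W_A|Z^n)-\mathbb E\log\frac{\prod_{l\in A}\kappa_l(Y_l,U_l)}{G_A(\mathbf U,Z)}, \tag{9}$$
where $\delta_0^Z=\frac1n\mathrm{KL}(P_{\mathbf Y^n|Z^n}\|P_{\mathbf Y|Z}^n)\ge0$ and the expectation is under $\nu_n(y,u)N(z|y)$. Furthermore,
$$I(\mathbf Y^n;W_S|Z^n)\le\sum_{l\in S}H(W_l|Z^n)=\sum_{l\in S}\big[I(\mathbf Y^n;W_l|Z^n)+H(W_l|\mathbf Y^n)\big].$$
Subtract the identities (9) for the singletons from the one for $S$. Using $\Delta^Z_{\{l\}}\le\Delta_{\{l\}}$ and (7), we get
$$\Delta_S^Z\le\sum_{l\in S}(\delta_0+\delta_l)+\mathbb E\,\Gamma,\qquad \Gamma=\log G_S(\mathbf U,Z)-\sum_{l\in S}\log G_{\{l\}}(\mathbf U,Z). \tag{10}$$

*Step 4: the first-order term involves only proper subsets.* For $z=(a,b)$, put $r_A=\prod_{l\in A}\kappa_l(b_l,u_l)/\kappa_l(a_l,u_l)$. These ratios are bounded, and
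$$\Gamma=\log\big(1+\varepsilon(r_S-1)\big)-\sum_{l\in S}\log\big(1+\varepsilon(r_{\{l\}}-1)\big).$$
The probability that $\mathbf U=u$ and $Z=(a,b)$ is $\omega(a,b)\nu_n(a,u)/P(a)+O(\varepsilon)$. Therefore
$$\mathbb E\,\Gamma=\varepsilon\sum_{a,b}\omega(a,b)\Big[E_S(a,b)-\sum_{l\in S}E_{\{l\}}(a,b)\Big]+O(\varepsilon^2), \tag{11}$$
where
$$E_A(a,b)=\sum_u\frac{\nu_n(a,u)}{P(a)}(r_A-1).$$
Whenever $\omega(a,b)>0$, some $l\in S$ has $a_l=b_l$, and so $E_S(a,b)=E_{S\setminus\{l\}}(a,b)$. Only nonempty proper subsets of $S$ remain in (11).

For such a subset $A$, superadditivity of divergence from a product law, convexity and Pinsker's inequality give
$$\nu_n(y,u_A)=\nu_n(u_A)\pi_A(y|u)+O(\sqrt{\Delta_A}),\qquad \nu_n(y)=P(y)+O(\sqrt\delta).$$
By definition, $\pi_A(a|u)\,r_A/P(a)=\pi_A(b|u)/P(b)$. Hence
$$E_A(a,b)=\frac{\nu_n(b)}{P(b)}-\frac{\nu_n(a)}{P(a)}+O(\sqrt{\Delta_A})=O(\sqrt{\Delta_A}+\sqrt\delta).$$

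Combining this with (8), (10) and (11) yields
$$\Delta_S\le C\Big(\frac\delta\varepsilon+\varepsilon+\sqrt\delta+\max_{\emptyset\ne A\subsetneq S}\sqrt{\Delta_A}\Big).$$
Take $\varepsilon=\sqrt\delta/2$ and use induction on $|S|$. ∎

To prove Th. 1, take $\mu=P^n$, so that $\delta_0=0$. The definition of $\kappa_l$ gives
$$\rho_l=\delta_l+\mathbb E_{\nu_n}\log\big(1/c_l(U_l)\big), \tag{12}$$
and both terms are nonnegative, the first by (7).

The left side of (3) equals $\Delta_{\{1,\dots,L\}}+\frac1nI(X^n;\mathbf W|\mathbf Y^n)$. By (7), the second term is at most $L\rho$. Lemma 7 now proves (3).

By superadditivity and Pinsker's inequality, $P_{X_i|\mathbf W}$ is at total variation distance $O(\rho^{2^{-L}})$ from its reference law, on average over $i$ and $\mathbf W$. The conditional risk of every reconstruction letter changes by at most $\|d\|_\infty$ times this distance. The statement about decoders follows. ∎

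### B. Proof of Theorem 2

We enlarge the network with auxiliary sensors. A *good system* consists of:

* finitely many sensors, each with a copy of one of the $L$ local problems;
* a reference law for their observations, with the correct marginals, under which no two observations have a common part;
* observations and indices, defined along an infinite set of blocklengths, such that $\delta_0\to0$, all $\delta_l\to0$, and $\nu_n$ converges to a law $\nu$ under which $c_l(U_l)=1$ almost surely for every sensor.

By (12), locally optimal encoders form a good system along any subsequence on which $\nu_n$ converges. Fix such a subsequence.

*Step 1: the form of the limit.* In any good system with reference law $P$, Lemma 7 gives $\nu(y,u_S)=\nu(u_S)\pi_S(y|u)$ for every $S$. Put $\phi_S(u_S)=\nu(u_S)/G_S(u)$ and $\phi_\emptyset=1$. Then
$$\nu(y,u_S)=P(y)\,\phi_S(u_S)\prod_{l\in S}\kappa_l(y_l,u_l). \tag{13}$$
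For $l\notin S$, comparing (13) for $S$ and $S\cup\{l\}$ shows that
$$\sum_{u_l}\phi_{S\cup\{l\}}(u_S,u_l)\,\kappa_l(y_l,u_l)=\phi_S(u_S)\quad\text{for every }y_l .$$
Averaging over $y_l$ shows that the $\phi_S$ are the marginals of one probability law $\phi$. The same identity then gives
$$\phi_{U_l|U_S=u_S}\in\mathcal Q_l\qquad\text{whenever }l\notin S\text{ and }\phi_S(u_S)>0. \tag{14}$$
Note that $\phi_S$ is determined by the subsystem $S$ alone.

If all sensors are regular, (14) already shows that $\phi$ is a product law. In general we must show that it is a mixture of products with factors in the $\mathcal Q_l$.

*Step 2: copying preserves goodness.* Fix a sensor $l$ of a good system. Conditionally on $(Y_l^n,W_l)$, draw an independent copy of all other observations and indices, and add the copies as new sensors. Use the reference law
$$P^+(y_l,y_{-l},y'_{-l})=P(y_l)P(y_{-l}|y_l)P(y'_{-l}|y_l).$$

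To check the pairwise condition, only pairs $(Y_j,Y_k')$ with $j,k\ne l$ need attention. Suppose $f(Y_j)=g(Y'_k)$ almost surely. Given $Y_l$, these variables are both equal and independent, and hence constant. Thus $f(Y_j)$ is a function of $Y_l$, so it is constant.

Each copy has the same $\delta_j$ as its original. By the chain rule, the new $\delta_0$ is at most
$$2\delta_0+\tfrac1nI(Y_{-l}^n;Y_{-l}'^{\,n}\mid Y_l^n)\le2\delta_0+\tfrac1nH(W_l|Y_l^n).$$
This tends to zero by (7), applied to the system consisting of sensor $l$ alone. After passing to a further subsequence, the enlarged system is good.

*Step 3: entropy decrement.* Consider all good systems that contain the original $L$ sensors as a subsystem, along a further subsequence. For such a system, let $E$ be the set of added sensors, and put
$$h=\sum_{l=1}^LH_\phi(U_l|U_E).$$
Let $h^*\ge0$ be the infimum of $h$. Given $\eta>0$, choose a system with $h\le h^*+\eta$.

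Fix $l\le L$, let $O=\{1,\dots,L\}\setminus\{l\}$, and apply Step 2 at $l$. The set of added sensors grows, so no term of $h$ increases. Sensor $l$ together with the copies is distributed as the system before copying. The new $l$th term is therefore at most $H_\phi(U_l|U_E,U_O)$. Since the new value of $h$ is at least $h^*$,
$$I_\phi(U_l;U_O\mid U_E)\le\eta .$$

This holds in the chosen system for every $l\le L$. Consequently
$$\mathrm{KL}\Big(\phi_{U_1\dots U_L|U_E}\Big\|\prod_{l=1}^L\phi_{U_l|U_E}\Big)=\sum_{l=1}^LI_\phi(U_l;U_1,\dots,U_{l-1}|U_E)\le L\eta .$$
By (14) and Pinsker's inequality, $\phi_{\{1,\dots,L\}}$ is within total variation $\sqrt{L\eta/2}$ of the convex hull of $\{q_1\otimes\dots\otimes q_L:q_l\in\mathcal Q_l\}$. This marginal does not depend on the added sensors, and the hull is compact. Letting $\eta\to0$ shows that the marginal lies in the hull. By (13) and $\mathbb E_\nu d_l=D_l$, the original limit $\nu$ belongs to $\mathcal M$.

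*Step 4: the remaining claims.* The limit of $D^{(n)}$ follows from Th. 1. By (7), $H(W_S|\mathbf Y^n)=o(n)$. Then (6) and Lemma 7 give
$$\tfrac1nH(W_S)\to\mathbb E_\nu\log(\pi_S/P)=I_\nu(\mathbf Y;U_S).$$
This proves (a), and (c) is a special case.

For (b) we use the quantization step of Berger–Tung coding [10], [11]. It states that, for any test channels, there are separate encoders with rates tending to $I(Y_l;U_l)$ whose joint type converges in probability to $P\prod_lP_{U_l|Y_l}$. Given (4), apply these codes on sub-blocks of relative lengths $w_s$. Then $\nu_n\to\nu$. Every channel used attains (1), so the rate of encoder $l$ tends to $F_l-\lambda_l\mathbb E_\nu d_l=R_l$. ∎

### C. Proof of Theorem 3

*The encoders.* Let $g=g(\mathbf Y)$ be a nonconstant real function of both $Y_j$ and $Y_l$. By full rank, there are functions $\alpha_m$ with $\mathbb E[\alpha_m(U_m)|Y_m]=g$ for $m\in\{j,l\}$. After a common affine change, $g$, $\alpha_j$ and $\alpha_l$ take values in $[1/4,3/4]$.

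For each $m\in\{j,l\}$, generate a bit $B$ from $U_m$ with $\Pr(B=1|U_m)=\alpha_m(U_m)$. In both cases $\Pr(B=1|\mathbf Y)=g$.

Both encoders apply the same covering code to the sequence $g^n$, at rate $I(g;B)+o(1)=I(Y_m;B)+o(1)$. They obtain a common index $W_0$ and codeword $B^n$. By the conditional typicality lemma, $(\mathbf Y^n,B^n)$ is jointly typical with probability tending to one. By the covering lemma, encoder $m$ then finds $U_m^n$ jointly typical with $(Y_m^n,B^n)$ at additional rate $I(Y_m;U_m|B)+o(1)$. Both lemmas are in [27, Chs. 2–3].

Since $Y_m-U_m-B$ is a Markov chain, the total rate tends to $I(Y_m;U_m)=R_m$. These two encoders are thus locally optimal. Give the other sensors any separate locally optimal codes.

*The loss of information.* Use the channel $N$ of App. A, now declaring all distinct points adjacent. Single-letter quantities involving $\mathbf U$ below refer to independent test channels.

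Identities (7) and (9), and the derivation of (13)–(14) for a single sensor, do not use the pairwise condition. With regularity, they give $\frac1nH(W_m|Z^n)\to I(\mathbf Y;U_m|Z)$ for every sensor $m$. By convexity of mutual information in the channel,
$$H(W_0|Z^n)\ge\sum_iI(\mathbf Y_i;B_i|Z_i)\ge nI(\mathbf Y;B|Z)-o(n).$$
The index $W_0$ is part of both $W_j$ and $W_l$. Therefore
$$\frac1n\sum_iI(\mathbf Y_i;\mathbf W|Z_i)\le\frac1nH(\mathbf W|Z^n)\le\sum_mI(\mathbf Y;U_m|Z)-I(\mathbf Y;B|Z)+o(1).$$

For independent test channels, every $E_A$ in (11) vanishes. Taking $S$ to be the set of all sensors, we get
$$\sum_mI(\mathbf Y;U_m|Z)-I(\mathbf Y;\mathbf U|Z)=\mathbb E\,\Gamma=O(\varepsilon^2).$$
On the other hand, choose $a,b$ with $g(a)\ne g(b)$. Pinsker's inequality gives
$$I(\mathbf Y;B|Z)\ge2\theta\varepsilon(1-\varepsilon)^2\big(g(a)-g(b)\big)^2 .$$
Hence, for a small fixed $\varepsilon$, there is $\gamma>0$ such that
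$$\liminf_n\frac1n\sum_iH(\mathbf Y_i|\mathbf W,Z_i)\ge H(\mathbf Y|\mathbf U,Z)+\gamma. \tag{15}$$

*The central distortion measure.* For a strictly positive kernel $K(y|z)$, put
$$d(y,K)=-\sum_zN(z|y)\log K(y|z).$$
For every law $p$ on $\mathcal Y$, the infimum of $\mathbb E_pd(\mathbf Y,K)$ over $K$ is $H_p(\mathbf Y|Z)$, which is continuous in $p$. By compactness, some finite set of kernels attains this infimum within $\gamma/2$ for all $p$. Take that set as the reconstruction alphabet.

Then $D_{\rm m}\le H(\mathbf Y|\mathbf U,Z)+\gamma/2$, while $D^{(n)}\ge\frac1n\sum_iH(\mathbf Y_i|\mathbf W,Z_i)$. The theorem follows from (15). ∎

### D. Proof of Theorem 4

We follow App. A with $V$ in place of $\mathbf Y$, and extend $\nu_n$ to the law of $(V_T,\mathbf U_T)$. Let $\kappa_l(y,u)$ be the ratio of the $\mathcal N(u,D_l)$ and $\mathcal N(0,1)$ densities at $y$. With $K_S=\sum_{l\in S}s_la_la_l^\top$, the reference posterior is
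$$\pi_S(\cdot|u)=\mathcal N\Big((I+K_S)^{-1}\sum_{l\in S}\frac{u_la_l}{D_l},\ (I+K_S)^{-1}\Big).$$

Relations (6), (7), (9) and (10) remain valid for a nondegenerate Gaussian auxiliary channel, with $G_A(u,z)=\mathbb E[\prod_{l\in A}\kappa_l(Y_l,u_l)\mid Z=z]$. All their terms are finite because $\mathbf W$ is finite-valued. Here $\delta_0=0$ and
$$0\le\delta_l=\tfrac1nH(W_l)-R_l+\frac{\mathbb E_{\nu_n}(Y_l-U_l)^2-D_l}{2D_l}.$$
Hence $\delta_l\to0$, $\Delta_{\{l\}}\to0$ and $\mathbb E_{\nu_n}(Y_l-U_l)^2\to D_l$. In particular, $(\nu_n)$ is tight. Put $\xi_l=U_l/D_l-s_lY_l$.

*Step 1: if $\Delta_A\to0$ for all nonempty $A\subseteq S$, then $(V,U_S)$ converges in law to (5), and $\mathbb E_{\nu_n}\xi_j\xi_l\to0$ for distinct $j,l\in S$.*

Let $\nu$ be a weak limit point. By Pinsker's inequality and the continuity of $\pi_A$ in $u$, we have $\nu(dv,du_A)=\nu(du_A)\pi_A(dv|u)$ for every $A\subseteq S$.

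For $l\in S\setminus A$, the conditional law of $U_l$ given $(V,U_A)$ is therefore $\kappa_l(Y_l,u_l)\,q(du_l|u_A)$, where
$$q(du_l|u_A)=\nu(du_l|u_A)\,G_A(u)/G_{A\cup\{l\}}(u).$$
For $\nu$-almost every $u_A$, this conditional law has total mass one for Lebesgue-almost every value of $Y_l$. That says $q(\cdot|u_A)*\mathcal N(0,D_l)=\mathcal N(0,1)$. Taking characteristic functions gives $q(\cdot|u_A)=\mathcal N(0,1-D_l)$. Adding the sensors one at a time proves (5).

The second moment of $Y_l-U_l$ converges to that of the limit law. The squares, and hence the products $\xi_j\xi_l$, are thus uniformly integrable. Under (5) we have $\xi_l=\sqrt{s_l}N_l$, so $\mathbb E_{\nu_n}\xi_j\xi_l\to0$.

*Step 2: the auxiliary channel.* Fix a positive definite matrix $M$. For small $\varepsilon$, let $Z\sim\mathcal N(0,I-\varepsilon M)$ and $V|Z\sim\mathcal N(Z,\varepsilon M)$. Observing $Z$ is equivalent to observing $V$ in independent Gaussian noise with covariance $\varepsilon M(I-\varepsilon M)^{-1}\succeq\tau I$, where $\tau=\varepsilon\lambda_{\min}(M)$.

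Such noise multiplies the divergence from a Gaussian law with covariance at most $I$ by at most $1/(1+\tau)$, in any dimension. Indeed, when noise of covariance $tI$ is added to both laws, de Bruijn's identity and the Gaussian logarithmic Sobolev inequality [28] give $\frac{d}{dt}\mathrm{KL}\le-\mathrm{KL}/(1+t)$. Further noise can only reduce the divergence. Hence (8) holds.

Put $\zeta_l=u_l/D_l-s_la_l^\top z$ and $v_S=\sum_{l\in S}\zeta_la_l$. Gaussian integration gives
$$\log G_S(u,z)=\sum_{l\in S}\log\kappa_l(a_l^\top z,u_l)-\tfrac12\log\det(I+\varepsilon MK_S)+\tfrac12v_S^\top\big((\varepsilon M)^{-1}+K_S\big)^{-1}v_S .$$
It follows that
$$\Gamma=\varepsilon\sum_{j<l}\zeta_j\zeta_l\,a_j^\top Ma_l+O(\varepsilon^2)\Big(1+\sum_l\zeta_l^2\Big),$$
where the sums run over $S$.

Now $\zeta_l=\xi_l+s_la_l^\top(V-Z)$ and $\mathbb E\|V-Z\|^2=O(\varepsilon)$, and the $\xi_l$ have bounded second moments. Replacing $\zeta$ by $\xi$ thus changes $\mathbb E\,\Gamma$ by $O(\varepsilon^{3/2})$, uniformly in $n$. Apply (8) and (10), let $n\to\infty$, and then let $\varepsilon\to0$. This gives
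$$\limsup_n\Delta_S\le C_M\limsup_n\Big|\sum_{j<l}a_j^\top Ma_l\;\mathbb E_{\nu_n}\xi_j\xi_l\Big|. \tag{16}$$

*Step 3: from pairs to all sensors.* For $S=\{j,l\}$, linear independence lets us choose $M$ with $a_j^\top Ma_l=0$. Then (16) gives $\Delta_{\{j,l\}}\to0$, and Step 1 gives $\mathbb E_{\nu_n}\xi_j\xi_l\to0$. Using (16) again with $M=I$ shows that $\Delta_S\to0$ for every $S$. Step 1 now proves (5) for all sensors.

Finally, put $\sigma^2=a_0^\top J^{-1}a_0$ and $\hat X_i=a_0^\top J^{-1}\sum_{l\ge1}a_lU_{l,i}/D_l$. By superadditivity and data processing,
$$\frac1n\sum_i\mathrm{KL}\big(P_{X_i|\mathbf W}\,\|\,\mathcal N(\hat X_i,\sigma^2)\big)\to0 .$$
Talagrand's inequality [29] bounds the squared quadratic Wasserstein distance from $\mathcal N(\hat X_i,\sigma^2)$ by $2\sigma^2$ times the relative entropy. This squared distance is at least the sum of the squared differences of the means and of the standard deviations.

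The conditional mean and standard deviation of $X_T$ given $(\mathbf W,T)$ therefore approach $\hat X_T$ and $\sigma$ in mean square. Hence $D^{(n)}\to\sigma^2$, and the linear decoder $\hat X_i$ attains this limit. ∎
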